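# Adaptive Optimistic Regret in Extensive-Form Games: From Sums over Decision Points to Sums over Antichains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive optimistic algorithms for Extensive-Form Games (EFGs) bound the regret by the prediction errors at the decision points. Ada-OOMD sums these errors over all $N$ decision points, and predictive Counterfactual Regret Minimization (CFR) sums them over the points that one pure strategy reaches. In this paper, a parameter-free algorithm is given whose bound sums them only over an antichain of those points. The sum is multiplied by a tree constant $\kappa\le\ln(N+1)$, and a term depending on the largest single-round errors is added. The bound never exceeds that of predictive CFR by more than a universal factor. On a chain of decisions, it reduces the leading coefficient from $N$ to $O(\sqrt{\log N})$. For deterministic learners facing arbitrary losses, $\kappa$ is optimal on every tree up to a universal factor, and the CFR bound cannot be improved by any continuous homogeneous function of the cumulative errors alone. For small single-round errors, we also determine the minimax regret under known error budgets up to a universal factor. Not knowing the budgets costs a factor $\Theta(\log N/\sqrt{\log\log N})$ on the worst tree, and the algorithm attains it.

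**Keywords:** Extensive-form games · Optimistic online learning · Dilated regularizers · Adaptive regret

## 1 Introduction

Equilibria of large EFGs are usually approximated by regret minimization. The two main approaches are CFR [2] and mirror descent with dilated regularizers [3,4]. Both have optimistic variants, which use a prediction of the next loss.

Adaptive Optimistic Online Mirror Descent (Ada-OOMD) [1] tunes the regularizer at each decision point $j$ to the errors observed there. Let $\sigma_j$ be the root of the summed squared errors of the predicted counterfactual regrets at $j$. Corollary 1 of [1] bounds the regret by $(\eta+\frac1{2\eta})\sum_j\sigma_j$, where $\eta>0$ is a parameter. The best bound we know in these quantities is that of predictive CFR [5,6]. It is of order $P(\sigma)$, the largest sum of $\sigma_j$ over the points reached by one pure strategy.

Both bounds add up the errors along every path of the tree. This paper shows that the summation along paths can be avoided. Each decision point receives an *anchor* action, and the regularizer makes the regret against that action very small at a moderate cost for the others. The contributions are as follows.

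- We prove the bound $O(\min\{P(\sigma),\ \kappa W(\sigma)+P(M)\})$ for arbitrary losses and predictions. Here $W$ sums only over reachable points of which none precedes another, and $M_j$ is the largest single-round error at $j$ (Theorem 3).
- For known error budgets and small single-round errors, we characterize the minimax regret on every tree up to a universal factor (Theorem 4). Without knowing the budgets, our algorithm is within $O(\log N/\sqrt{\log\log N})$ of it, apart from the term $O(P(M))$.
- For deterministic learners, we show that $\kappa$ is necessary on every tree, that the adaptation factor is necessary on complete binary trees, and that $P(M)$ cannot be dropped (Theorem 5).

| Algorithm | Regret bound | Chain of $N$ decisions, all $\sigma_j\le s$ |
|---|---|---|
| Ada-OOMD [1] | $\sqrt2\sum_j\sigma_j$ | $\sqrt2Ns$ |
| Predictive CFR [5,6] | $O(P(\sigma))$ | $O(Ns)$ |
| This paper | $O(\min\{P(\sigma),\kappa W(\sigma)+P(M)\})$ | $O(s\sqrt{\ln(N+1)}+\sum_jM_j)$ |

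As in [1], each algorithm's errors are measured along its own iterates. When the losses and predictions are bounded, $P(M)$ is bounded independently of the horizon.

## 2 Related Work

**Bounds in local errors.** Liu et al. [7] relate CFR to adaptive dilated regularizers. Zhang, Anagnostides and Sandholm [6] give a local learner with which the leading constant of $P(\sigma)$ is one. Sullins and Kash [8] prove constant regret in zero-sum self-play for a CFR method built on that learner, assuming a full-reach equilibrium.

**Worst-case bounds.** For bounded payoffs, regret $O(\sqrt{T\log V})$ is attainable, where $V$ counts the reduced pure strategies [9,10]. Soleymani et al. [11] prove that this is optimal on every tree, using nested Gaussian maxima. These bounds do not depend on where in the tree the errors occur. Our benchmark does, and it takes an expectation at each decision point separately.

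**Techniques.** Several ingredients are borrowed.

- Trading regret against one action for regret against the others goes back to [12,13].
- The split into a magnitude and a direction follows [14].
- Second-order correction terms appear in [15,16].
- Clipping at the largest previous error is from [17], and a related obstruction for unknown error sizes is in [18].
- The choice of anchors resembles heavy-path decomposition [19].

## 3 Preliminaries

A player's $N$ decision points form a forest $\mathcal J$. Point $j$ has an action set $A_j$ with $n_j\ge2$ actions, a simplex $\Delta_j$, and a parent sequence $p_j$. The points that directly follow action $a$ at $j$ form $C_{ja}$. We write $i\prec j$ if $i$ is a proper ancestor of $j$.

A strategy specifies $\hat x_j\in\Delta_j$ at every point, including unreached ones. Its sequence form is $x_{ja}=x_{p_j}\hat x_{ja}$, with $x_{p_j}=1$ at the roots. A pure strategy $v$ plays $v(j)$ at $j$ and reaches the set $\mathcal J(v)=\{j:v_{p_j}=1\}$. Unmarked norms are Euclidean.

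In round $t$, a deterministic learner receives a prediction $m^t$, plays $x^t$, and observes a loss $l^t$. Its regret is $R^T=\max_{x'}\sum_{t\le T}\langle l^t,x^t-x'\rangle$. Given a loss $l$ and a strategy $x$, the counterfactual losses and instantaneous regrets are
$$\hat l_{ja}=l_{ja}+\sum_{j'\in C_{ja}}\langle\hat l_{j'},\hat x_{j'}\rangle,\qquad \hat r_{ja}=\langle\hat l_j,\hat x_j\rangle-\hat l_{ja}.$$
In particular, $\langle\hat r_j,\hat x_j\rangle=0$.

**Lemma 1.** *([1, Lemma 3]; see also [7].) For all strategies $x,z$ and every loss $l$, the instantaneous regrets of $l$ under $x$ satisfy $\langle l,x-z\rangle=\sum_jz_{p_j}\langle\hat r_j,\hat z_j\rangle$.*

Let $g_j^t$ be the instantaneous regret of $l^t-m^t$ under $x^t$. This is the error $\hat r_j^t-\hat r_j'^t$ of [1]. Put
$$\sigma_j^t=\Big(\sum_{\tau\le t}\|g_j^\tau\|^2\Big)^{1/2},\qquad M_j^t=\max_{\tau\le t}\|g_j^\tau\|,$$
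with $\sigma_j^0=M_j^0=0$. We abbreviate $\sigma=\sigma^T$ and $M=M^T$.

A set $E$ is *parallel* if $E\subseteq\mathcal J(v)$ for some pure $v$ and no point of $E$ is an ancestor of another. For $s\in\mathbb R_+^{\mathcal J}$, define
$$P(s)=\max_v\sum_{j\in\mathcal J(v)}s_j,\qquad W(s)=\max_{E\text{ parallel}}\sum_{j\in E}s_j.$$

Let $Z$ be a standard Gaussian and $\omega(d)=\mathbb E(Z-d)_+$. For a vector $w$ with two largest entries $w_{(1)}\ge w_{(2)}$ and for $s\ge0$, let
$$G(w;s)=\mathbb E\max\{w_{(1)},\,w_{(2)}+sZ\}.$$
This function is nondecreasing in $w$ and $s$. For $s>0$ it equals $w_{(1)}+s\,\omega((w_{(1)}-w_{(2)})/s)$. Define, from the leaves upward,
$$\Gamma_{ja}=\sum_{j'\in C_{ja}}\Gamma_{j'},\quad \Gamma_j=G((\Gamma_{ja})_a;s_j),\qquad
\kappa_{ja}=\max_{j'\in C_{ja}}\kappa_{j'},\quad \kappa_j=G((\kappa_{ja})_a;1).$$
Empty sums and maxima are zero. Let $\Gamma(s)$ be the sum of $\Gamma_j$ over the roots, and let $\kappa$ be the maximum of $\kappa_j$ over the roots.

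## 4 Anchored Optimistic FTRL

### 4.1 A General Regret Bound

We use optimistic Follow-the-Regularized-Leader (FTRL) [20], the lazy form of optimistic mirror descent. Let $\psi_j^t$ be continuous functions on $\Delta_j$, and put $\Psi^t(x)=\sum_jx_{p_j}\psi_j^t(\hat x_j)$ and $L^t=\sum_{\tau\le t}l^\tau$. Round $t$ computes, from the leaves upward,
$$Q_{ja}=L_{ja}^{t-1}+m_{ja}^t+\sum_{j'\in C_{ja}}U_{j'},\qquad U_j=\min_{u\in\Delta_j}\big\{\langle Q_j,u\rangle+\psi_j^{t-1}(u)\big\},\tag{1}$$
and plays a minimizer $\hat x_j^t$ at each $j$. Define the local gaps and their total by
$$D_j^t(u)=\langle Q_j,u\rangle+\psi_j^{t-1}(u)-U_j\ge0,\qquad S^T=\frac12\sum_{t<T}\sum_jx_{p_j}^{t+1}D_j^t(\hat x_j^{t+1}).$$

**Theorem 1.** *Suppose that $\psi_j^0\ge0$ and that, for all $t\ge1$, $j$ and $u\in\Delta_j$,*
$$\psi_j^t(u)-\psi_j^{t-1}(u)\ge\langle g_j^t,u\rangle-\tfrac12D_j^t(u).\tag{2}$$
*Then $\sum_{t\le T}\langle l^t,x^t-x'\rangle\le\Psi^T(x')-S^T$ for every $x'$.*

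### 4.2 The Anchored Regularizer

Fix an anchor $a_j\in A_j$, with unit vector $e_{a_j}$. Write $u\in\Delta_j$ as $u=(1-\rho)e_{a_j}+\rho\pi$, where $\rho=\rho_j(u)=1-u_{a_j}$ and $\pi$ is a distribution on the other actions. Let
$$\phi_j(u)=\rho\ln\rho-\rho+\tfrac\rho2\|\pi\|^2,$$
with value zero at $\rho=0$.

After round $t$, the learner chooses a *price* $\epsilon_j^t\in(0,1]$ at each point. Put
$$k(\epsilon)=\sqrt{1+\ln(1/\epsilon)},\qquad k_j^t=k(\epsilon_j^t),\qquad \delta_j^t=\sigma_j^t-\sigma_j^{t-1}.$$
Fix an initial scale $\mu\ge0$. With the index $j$ omitted and $0/0=0$, define
$$B^t=\max\{\mu,M^t\},\qquad \alpha^t=\sum_{\tau\le t}\frac{\delta^\tau}{k^\tau},\qquad \beta^t=6B^t+4\alpha^t,$$
$$b^t=\sum_{\tau\le t}\Big(4k^\tau\delta^\tau+\frac{5\|g^\tau\|^2}{4\alpha^\tau}\Big),\qquad c^t=7B^t+4\sum_{\tau\le t}\epsilon^\tau\delta^\tau,$$
$$\psi^t(u)=\beta^t\phi(u)+b^t\rho(u)+c^t.\tag{3}$$
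The constant $c^t$ matters because it is passed to the parent through $U_j$. The minimization in (1) takes one simplex projection and one exponential (Appendix B).

**Theorem 2.** *For any anchors and prices, the update (1) with (3) satisfies, for every $x'$,*
$$\sum_{t\le T}\langle l^t,x^t-x'\rangle\le9\Lambda(x')+7P(B^T)-S^T,$$
*where*
$$\Lambda(x')=\sum_{t\le T}\sum_jx'_{p_j}\,\delta_j^t\big(\epsilon_j^t+k_j^t\rho_j(\hat x_j')\big).$$

A comparator thus pays $\epsilon$ per unit of $\sigma_j$ where it plays the anchor, and $\epsilon+k(\epsilon)$ elsewhere.

### 4.3 Choosing the Anchors and Prices

Choose $a_j$ to maximize $\kappa_{ja}$. Let $d_j$ be the difference between the two largest values $\kappa_{ja}$, and set $\bar\epsilon_j=\max\{\omega(d_j),1/N\}$. For a price vector $\epsilon$, let
$$\operatorname{cost}(\epsilon,s)=\max_x\sum_jx_{p_j}s_j\big(\epsilon_j+k(\epsilon_j)\rho_j(\hat x_j)\big).$$
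The objective is linear in $x$, so one traversal computes the maximum, which is attained at a pure strategy.

**Algorithm Anc-OFTRL.** In each round $t$:

1. Play $x^t$ according to (1).
2. Observe $l^t$, and compute $g^t$, $\sigma^t$ and $M^t$.
3. Set $\epsilon^t=\mathbf 1$ if $\operatorname{cost}(\mathbf 1,\sigma^t)\le\operatorname{cost}(\bar\epsilon,\sigma^t)$, and $\epsilon^t=\bar\epsilon$ otherwise.
4. Update the regularizers by (3).

A round uses a constant number of tree traversals and one simplex projection per decision point.

**Theorem 3 (main result).** *Let $\lambda=2+\ln N$. There is a universal constant $C$ such that Anc-OFTRL with $\mu=0$ satisfies, for all losses, predictions and horizons,*
$$R^T\le C\min\Big\{P(\sigma),\quad \kappa W(\sigma)+P(M),\quad \frac{\lambda}{\sqrt{\ln\lambda}}\,\Gamma(\sigma)+P(M)\Big\}.\tag{4}$$
*With $\mu>0$, the bound grows by at most $7N\mu$. Moreover, $\kappa\le\ln(N+1)$ on every tree, and $\kappa\le\sqrt{2\ln(N+1)}$ on a chain, that is, when $\prec$ is a total order.*

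The first term recovers the bounds of [1,5,6] up to a constant. The second term is also close to the bound of optimistic Hedge over all pure strategies when the action sets are small.

**Corollary 1.** *Let $n=\max_jn_j$ and $\nu_t=\max_{z,z'}\langle l^t-m^t,z-z'\rangle$, and let $V$ be the number of reduced pure strategies. With $\mu=0$,*
$$R^T\le C\kappa\sqrt{n\log_2V\sum_{t\le T}\nu_t^2}+C\,P(M).$$

The algorithm also keeps the known fast rate of optimistic methods in self-play [4,20], without an upper limit on the initial step size.

**Corollary 2.** *In a two-player zero-sum EFG with perfect recall, let both players run Anc-OFTRL with any $\mu>0$, $m^1=0$ and $m^t=l^{t-1}$. Then both regrets are bounded by a constant depending only on the game and $\mu$. Hence the average strategies have duality gap $O(1/T)$.*

## 5 Optimality of the Bounds

Fix budgets $s\in\mathbb R_+^{\mathcal J}$ and $\eta>0$. Let $\operatorname{Val}(s,\eta)$ be the infimum over learners of the supremum of $R^T$. The supremum ranges over all horizons, predictions and losses for which the learner's errors satisfy $\sigma_j\le s_j$ and $M_j\le\eta$ at every $j$. The learner may depend on $s$ and $\eta$.

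**Theorem 4.** *On every tree, $\Gamma(s)\le\operatorname{Val}(s,\eta)\le63\,\Gamma(s)+7N\eta$.*

So, for small single-round errors, the third term of (4) compares Anc-OFTRL with the best learner that knows the final errors in advance. The next theorem gives a converse for each term of (4).

**Theorem 5.** *Consider guarantees of a deterministic learner that hold for all horizons, predictions and losses. The constants $K,K'\ge0$ below may depend on the tree.*

*(a) On every tree, if $R^T\le F(\sigma)$ for a function $F$ that is continuous and positively homogeneous of degree one, then $F\ge P$ everywhere.*

*(b) On every tree, if $R^T\le K\,W(\sigma)+K'\max_jM_j$, then $K\ge\kappa$.*

*(c) On the complete binary tree with $N=2^H-1$ decision points, if $R^T\le K\,\Gamma(\sigma)+K'\max_jM_j$, then*
$$K\ge\frac{H}{3\sqrt{2\ln(H+1)}}=\Omega\Big(\frac{\log N}{\sqrt{\log\log N}}\Big).$$

By (a), the term $P(M)$ cannot be deleted from (4), as long chains show.

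## 6 Conclusion

Up to a term in the largest single-round errors, adaptive optimistic regret is controlled by one antichain of decision points, with a coefficient that is optimal on every tree up to a universal factor.

The results have limits. The constants are larger than those of [1,6], and no experiments are reported. The gain over $P(\sigma)$ from the antichain bound requires a depth much larger than $\kappa$. The lower bounds concern arbitrary loss sequences, not self-play. The factor in the third term of (4) is optimal on the worst tree, and determining it for each individual tree remains open.

## A Proof of Theorem 1

*Proof.* Let $F_t(z)=\langle L^{t-1}+m^t,z\rangle+\Psi^{t-1}(z)$. In $\sum_jz_{p_j}D_j^t(\hat z_j)$, the values $U_j$ cancel except at the roots. This sum is therefore $F_t(z)$ minus a constant. It vanishes at $z=x^t$, so
$$F_t(z)-F_t(x^t)=\sum_jz_{p_j}D_j^t(\hat z_j).\tag{5}$$
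Let $\Phi_t(z)=\langle L^t,z\rangle+\Psi^t(z)$. Expanding the definitions gives
$$\Phi_t(z)-\Phi_{t-1}(x^t)-\langle l^t,x^t\rangle=\underbrace{F_t(z)-F_t(x^t)}_{\mathbf{Term}_1}+\underbrace{\langle l^t-m^t,z-x^t\rangle}_{\mathbf{Term}_2}+\underbrace{\Psi^t(z)-\Psi^{t-1}(z)}_{\mathbf{Term}_3}.$$
Lemma 1 gives $\mathbf{Term}_2=-\sum_jz_{p_j}\langle g_j^t,\hat z_j\rangle$. By (2) and (5), the right side is at least $\frac12\sum_jz_{p_j}D_j^t(\hat z_j)\ge0$.

Take $z=x^{t+1}$ for $t<T$ and $z=x'$ for $t=T$, and sum over $t$. This yields
$$\Phi_T(x')\ge\Psi^0(x^1)+\sum_{t\le T}\langle l^t,x^t\rangle+S^T.$$
Since $\Psi^0\ge0$, the theorem follows. ∎

## B Proof of Theorem 2

We omit the index $j$ and write $e$ for the unit vector of the anchor.

**Lemma 2.** *Let $\beta>0$. Let $u^*$ minimize $f(u)=\langle Q,u\rangle+\beta\phi(u)+b\rho(u)+c$ over the simplex, and put $D(u)=f(u)-f(u^*)$. Then:*

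*(i) $D(u)\ge\frac\beta6\|u-u^*\|^2$.*

*(ii) If $\langle g,u^*\rangle=0$ and $6\|g\|\le\beta$, then $\langle g,u\rangle-\frac12D(u)\le5\rho(u)\|g\|^2/\beta$.*

*Proof.* Put $h(\pi)=\langle Q,\pi-e\rangle+b+\frac\beta2\|\pi\|^2$. Then
$$f(u)=\langle Q,e\rangle+c+\rho h(\pi)+\beta(\rho\ln\rho-\rho).$$
The minimizer has $\pi^*=\arg\min h$, which is a simplex projection, and $\rho^*=\min\{1,\exp(-h(\pi^*)/\beta)\}>0$. The optimality conditions for $\pi^*$ and $\rho^*$ give
$$D(u)\ge\beta\,\mathrm{kl}+\tfrac{\beta\rho}2\|\pi-\pi^*\|^2,\qquad \mathrm{kl}:=\rho\ln\tfrac\rho{\rho^*}-\rho+\rho^*\ge\tfrac12(\rho-\rho^*)^2.\tag{6}$$
We also have
$$u-u^*=(\rho-\rho^*)(\pi^*-e)+\rho(\pi-\pi^*),\qquad\|\pi^*-e\|\le\sqrt2.\tag{7}$$
By Cauchy–Schwarz, $\|u-u^*\|^2\le3\big[(\rho-\rho^*)^2+\rho^2\|\pi-\pi^*\|^2\big]\le6D(u)/\beta$. This is (i).

For (ii), let $\xi=2\langle g,\pi^*-e\rangle/\beta$. Then $\xi^2\le8\|g\|^2/\beta^2\le1/4$. For $\rho>0$, apply $\ln y\le y-1$ with $y=(1+\xi)\rho^*/\rho$ to get
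$$(\rho-\rho^*)\xi-\mathrm{kl}\le\rho\big(\xi-\ln(1+\xi)\big)\le\rho\xi^2.$$
For $\rho=0$, the left side is $-\rho^*(1+\xi)\le0$, so the same bound holds. Multiplying by $\beta/2$ gives
$$(\rho-\rho^*)\langle g,\pi^*-e\rangle-\tfrac\beta2\,\mathrm{kl}\le4\rho\|g\|^2/\beta.$$
Young's inequality gives
$$\rho\langle g,\pi-\pi^*\rangle-\tfrac{\beta\rho}4\|\pi-\pi^*\|^2\le\rho\|g\|^2/\beta.$$
Add the last two inequalities, and use (6), (7) and $\langle g,u\rangle=\langle g,u-u^*\rangle$. ∎

The next lemma is a variant of the Hardy–Knopp inequality for harmonic means.

**Lemma 3.** $\sum_{t\le T}\|g^t\|^2/\alpha^t\le4\sum_{t\le T}k^t\delta^t$.

*Proof.* Fix a round with $\delta=\delta^t>0$. Write $k=k^t$, $\sigma=\sigma^{t-1}$, $\alpha=\alpha^{t-1}$ and $\alpha'=\alpha+\delta/k$. Note that $\alpha=0$ only if $\sigma=0$. Since $\|g^t\|^2=2\sigma\delta+\delta^2$,
$$\frac{\|g^t\|^2}{\alpha'}+\frac{(\sigma+\delta)^2}{\alpha'}-\frac{\sigma^2}\alpha=\frac\delta{\alpha'}\Big(4\sigma+2\delta-\frac{\sigma^2}{k\alpha}\Big)\le\frac\delta{\alpha'}(4k\alpha+2\delta)\le4k\delta.$$
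Sum over the rounds. The terms $(\sigma^t)^2/\alpha^t$ telescope to a nonnegative number. ∎

*Proof of Theorem 2.* We have $-1\le\phi\le0$, so $\psi^0=6\mu\phi+7\mu\ge0$. Convexity gives $\rho\ln\rho-\rho\ge\rho\ln\epsilon-\epsilon$, and hence $\phi\ge-\epsilon-\rho\,k(\epsilon)^2$.

Let $g=g^t$ and $\Delta B=B^t-B^{t-1}$. The weight of $\phi$ grows by $6\Delta B+4\delta^t/k^t$. Apply the first lower bound on $\phi$ to the first part and the second to the second part. Since $k^t\ge1$,
$$\psi^t(u)-\psi^{t-1}(u)\ge\Delta B+\frac{5\rho\|g\|^2}{4\alpha^t}.\tag{8}$$

We now verify (2). It follows at once from (8) if $g=0$. It also follows if $B^{t-1}=0$, because then $\langle g,u\rangle\le\|g\|=\Delta B$.

Otherwise let $\theta=\min\{1,B^{t-1}/\|g\|\}$. Then $(1-\theta)\langle g,u\rangle\le\Delta B$. Since $\delta^t\le\|g\|$,
$$\beta^{t-1}\ge6\theta\|g\|+4\alpha^{t-1}\ge4\theta\alpha^t.$$
Lemma 2(ii) applies to $\theta g$ and gives
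$$\langle\theta g,u\rangle-\tfrac12D^t(u)\le\frac{5\rho\theta^2\|g\|^2}{\beta^{t-1}}\le\frac{5\rho\|g\|^2}{4\alpha^t}.$$
Together with (8), this proves (2).

Finally, Lemma 3 gives $b^T\le9\sum_tk^t\delta^t$. As $\phi\le0$, we get $\Psi^T(x')\le9\Lambda(x')+7P(B^T)$. Theorem 1 completes the proof. ∎

## C Proof of Theorem 3

**Lemma 4.** *(i) Let $s>0$, let $a^*$ maximize $w_a$, and put $\epsilon=\omega((w_{(1)}-w_{(2)})/s)$. For every action $a$,*
$$s\big(\epsilon+k(\epsilon)\mathbb 1[a\ne a^*]\big)\le7\big(G(w;s)-w_a\big).$$
*(ii) If $z\ge0$ and $q=\Pr(Z\ge z)$, then $\mathbb E[Z\,\mathbb 1[Z\ge z]]\ge\frac13q\sqrt{\ln(1/q)}$.*

*Proof.* Integrating the Gaussian density over $[z,z+1]$ gives, for $z\ge0$,
$$\ln\frac1{\Pr(Z\ge z)}\le\tfrac12(z+1)^2+1.\tag{9}$$

(i) Let $d=(w_{(1)}-w_{(2)})/s$. For $a=a^*$, we have $G(w;s)-w_a=s\epsilon$. Otherwise $G(w;s)-w_a\ge s(d+\epsilon)$. Since $\epsilon\ge\Pr(Z\ge d+1)$, inequality (9) gives $k(\epsilon)\le d+2$. Also $d+\epsilon=\mathbb E\max\{d,Z\}\ge\omega(0)>1/3$. Therefore $\epsilon+k(\epsilon)\le\epsilon+d+2\le7(d+\epsilon)$.

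(ii) The conditional mean $y=\mathbb E[Z\mid Z\ge z]$ is at least $\max\{z,\sqrt{2/\pi}\}$. By (9), $\ln(1/q)\le\frac12(2.26y)^2+\frac\pi2y^2\le9y^2$. ∎

**Lemma 5.** *(i) $1/3<\kappa\le\ln(N+1)$.*

*(ii) If $\gamma_0=0$ and $\gamma_{i+1}=\mathbb E\max\{\gamma_i,Z\}$, then $\gamma_i\le\sqrt{2\ln(i+1)}$.*

*Proof.* (i) The lower bound is $\kappa\ge\omega(0)$. From $z_+\le e^{z-1}$ we get, for $d\ge0$,
$$\omega(d)\le e^{-d-1/2}\le e^{-d}\ln2\le\ln(1+e^{-d}).$$
Thus $e^{\kappa_j}$ is at most the sum of the two largest values $e^{\kappa_{ja}}$. By induction, $e^{\kappa_j}\le N_j+1$, where $N_j$ counts the decision points in the subtree of $j$, including $j$.

(ii) Jensen's inequality and induction give $\gamma_i\le\mathbb E\max\{0,Z_1,\dots,Z_i\}$ for independent standard Gaussians. The standard maximal inequality bounds this by $\sqrt{2\ln(i+1)}$. ∎

**Lemma 6.** *Fix a pure strategy $v$. Let $\chi_j>0$, for $j\in\mathcal J(v)$, satisfy $\sum_{i\preceq j}\chi_i\le X$ for every such $j$. Put $q_j=\chi_j/(2X)$. Then, for every $s\in\mathbb R_+^{\mathcal J}$,*
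$$\sum_{j\in\mathcal J(v)}\chi_js_j\le X\,W(s),\qquad \sum_{j\in\mathcal J(v)}s_jq_j\sqrt{\ln(1/q_j)}\le6\,\Gamma(s).$$

*Proof.* Assign to $j$ the interval $I_j=[\sum_{i\prec j}\chi_i,\sum_{i\preceq j}\chi_i)\subseteq[0,X)$. A point and its ancestor have disjoint intervals, so $\{j:\tau\in I_j\}$ is parallel for each $\tau$. Integrating $\sum_{j:\tau\in I_j}s_j\le W(s)$ over $\tau\in[0,X)$ gives the first inequality.

For the second, note that $\Gamma_j\ge\mathbb E\max\{\Gamma_{j,v(j)},s_jZ\}$. Bound this maximum below by $s_jZ$ on the upper tail of probability $q_j\le1/2$, and by $\Gamma_{j,v(j)}$ elsewhere. Lemma 4(ii) yields
$$\Gamma_j\ge(1-q_j)\,\Gamma_{j,v(j)}+\tfrac13s_jq_j\sqrt{\ln(1/q_j)}.$$
Unroll this inequality from the roots. The last term for $j$ gets the coefficient $\prod_{i\prec j}(1-q_i)\ge1-\sum_{i\prec j}q_i\ge\frac12$. ∎

*Proof of Theorem 3.* The bounds on $\kappa$ follow from Lemma 5, since $\kappa=\gamma_N$ on a chain.

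Let $\mathcal M^t=\min\{\operatorname{cost}(\mathbf 1,\sigma^t),\operatorname{cost}(\bar\epsilon,\sigma^t)\}$, which is nondecreasing in $t$. Suppose that one of the two price vectors, $\epsilon$, is last used in round $t\le T$. The rounds that use it contribute at most $\operatorname{cost}(\epsilon,\sigma^t)=\mathcal M^t\le\mathcal M^T$ to $\Lambda(x')$. Hence $\Lambda(x')\le2\mathcal M^T$, and Theorem 2 gives
$$R^T\le18\,\mathcal M^T+7P(M)+7N\mu-S^T.\tag{10}$$

*First bound.* We have $\operatorname{cost}(\mathbf 1,\sigma)\le2P(\sigma)$ and $M_j\le\sigma_j$. Therefore
$$R^T\le43P(\sigma)+7N\mu-S^T.\tag{11}$$

*Second bound.* Let the pure strategy $v$ attain $\operatorname{cost}(\bar\epsilon,\sigma)$, and put $\chi_j=\bar\epsilon_j+k(\bar\epsilon_j)\mathbb 1[v(j)\ne a_j]$. Then $\operatorname{cost}(\bar\epsilon,\sigma)=\sum_{j\in\mathcal J(v)}\chi_j\sigma_j$. Since $k$ is decreasing, Lemma 4(i) gives
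$$\chi_j\le\tfrac1N+7(\kappa_j-\kappa_{j,v(j)}).$$
Every $j'\in C_{j,v(j)}$ has $\kappa_{j'}\le\kappa_{j,v(j)}$. So the sum of $\chi_j$ along any path in $\mathcal J(v)$ is at most $1+7\kappa\le10\kappa$. Lemma 6 gives $\operatorname{cost}(\bar\epsilon,\sigma)\le10\kappa W(\sigma)$.

*Third bound.* The path sums are also at most $1+7\ln(N+1)\le7\lambda$. Since $\bar\epsilon_j\ge1/N$, each $\chi_j$ is at most $1+\sqrt{1+\ln N}\le2\sqrt\lambda$. Apply Lemma 6 with $X=7\lambda$. Then $q_j\le\lambda^{-1/2}$, so
$$\frac{\sqrt{(\ln\lambda)/2}}{14\lambda}\,\operatorname{cost}(\bar\epsilon,\sigma)\le6\,\Gamma(\sigma).$$

Inserting the last two estimates in (10), and using (11), proves (4). ∎

## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $E\subseteq\mathcal J(v)$ be parallel. Varying the actions on $E$ produces at least $2^{|E|}$ reduced pure strategies, so $|E|\le\log_2V$.

Consider two strategies that follow $v$ at the proper ancestors of points of $E$, and follow $x^t$ at all other points outside $E$. At each $j\in E$, one picks a largest coordinate of $g_j^t$ and the other picks a smallest. Applying Lemma 1 to both gives
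$$\nu_t\ge\sum_{j\in E}\big(\max_ag_{ja}^t-\min_ag_{ja}^t\big)\ge\sum_{j\in E}\|g_j^t\|_\infty,$$
where the last step uses $\langle g_j^t,\hat x_j^t\rangle=0$. Thus $\sum_{j\in E}\|g_j^t\|^2\le n\nu_t^2$. By Cauchy–Schwarz, $\sum_{j\in E}\sigma_j\le(n|E|\sum_t\nu_t^2)^{1/2}$. Now apply (4). ∎

*Proof of Corollary 2.* The players' losses are $\mathbf Ay^t$ and $-\mathbf A^\top x^t$, where $\mathbf A$ is the sequence-form payoff matrix. Below, the $K_i>0$ depend only on the game and $\mu$.

The map from losses to instantaneous regrets is linear, with coefficients bounded uniformly in the strategy. So $\sum_j\|\hat r_j\|^2\le K_1\|l\|^2$. Apply Lemma 1 with $l=x^t-x^{t+1}$, $x=x^t$ and $z=x^{t+1}$. Using $\langle\hat r_j,\hat x_j^t\rangle=0$ and Cauchy–Schwarz,
$$\|x^t-x^{t+1}\|^2\le K_1\sum_jx_{p_j}^{t+1}\|\hat x_j^{t+1}-\hat x_j^t\|^2.$$
Since $\beta_j^{t-1}\ge6\mu$, Lemma 2(i) gives $S^T\ge\frac\mu{2K_1}\sum_{t<T}\|x^{t+1}-x^t\|^2$. The same argument applies to the second player.

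Let $Y=\sum_{t<T}(\|x^{t+1}-x^t\|^2+\|y^{t+1}-y^t\|^2)$. With the stated predictions, every $\sigma_j$ of either player is at most $K_2\sqrt{1+Y}$. The sum of the two regrets is $T$ times the duality gap, so it is nonnegative. By (11),
$$0\le R_1^T+R_2^T\le K_3\sqrt{1+Y}-K_4Y.$$
Hence $Y$ is bounded independently of $T$, and (11) then bounds each regret. ∎

## E Proof of Theorem 4

All lower-bound sequences use $m^t=0$ and the following observation. Suppose that vectors $g_j$ satisfy $\langle g_j,\hat x_j^t\rangle=0$, and set $l_{ja}^t=-g_{ja}$. Induction from the leaves gives $\hat l_j^t=-g_j$, so both the instantaneous regret and the error at $j$ equal $g_j$. Since the learner is deterministic, these vectors may be chosen as functions of $x^t$.

By Lemma 1, the regret against a pure strategy $v$ is then $\sum_{j\in\mathcal J(v)}R_{j,v(j)}$, where $R_{ja}=\sum_tg_{ja}^t$.

**Lemma 7.** *Fix a learner, a history, a point $j$, two distinct actions $a,a'\in A_j$, reals $w,w'$, and $s,\eta,\xi>0$. There is a finite continuation with the following properties. Only $j$ has nonzero errors, each error has norm at most $\eta$, and their squared norms sum to at most $s^2$. The regrets $R_a,R_{a'}$ accumulated at $j$ during the continuation satisfy*
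$$\max\{w+R_a,\ w'+R_{a'}\}\ge\mathbb E\max\{w,\ w'+sZ\}-\xi.$$

*Proof.* Use $K$ rounds and independent uniform signs $\zeta_t$. In round $t$, let $q_t=\hat x_{ja'}^t/(\hat x_{ja}^t+\hat x_{ja'}^t)$, or $q_t=0$ if the denominator vanishes. Set
$$g_j^t=\frac{s\zeta_t}{\sqrt K}\big((1-q_t)e_{a'}-q_te_a\big).$$
This vector is orthogonal to $\hat x_j^t$ and has norm at most $s/\sqrt K$.

Since $q_t$ is determined before $\zeta_t$ is drawn, $\mathbb ER_a=0$. Also $R_{a'}-R_a=sK^{-1/2}\sum_t\zeta_t$. The expectation of the left side in the lemma is therefore
$$\mathbb E\max\Big\{w,\ w'+sK^{-1/2}\sum_t\zeta_t\Big\}.$$
By the central limit theorem and bounded second moments, this converges to $\mathbb E\max\{w,w'+sZ\}$. Take $K$ large, and fix a sign sequence that attains at least the expectation. ∎

*Proof of Theorem 4.* For every pure strategy $v$, telescoping gives
$$\sum_{j\in\mathcal J(v)}(\Gamma_j-\Gamma_{j,v(j)})=\Gamma(s).\tag{12}$$

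For the lower bound, apply Lemma 7 once at each point with $s_j>0$. Use the budget $s_j$ and the two actions with the largest values $\Gamma_{ja}$, taking these values as $w\ge w'$. Afterwards, every $j$ has an action $v(j)$ with $R_{j,v(j)}\ge\Gamma_j-\Gamma_{j,v(j)}-\xi$. If $s_j=0$, a maximizer of $\Gamma_{ja}$ serves. By (12), the regret against $v$ is at least $\Gamma(s)-N\xi$. Let $\xi\to0$.

For the upper bound, use Theorem 2 with $\mu=0$ and anchors that maximize $\Gamma_{ja}$. Keep each price fixed at the value given by Lemma 4(i) for $w=(\Gamma_{ja})_a$ and $s_j$, or at $1$ if $s_j=0$. When $\sigma\le s$, Lemma 4(i) and (12) give $\Lambda(v)\le7\Gamma(s)$ for every pure $v$. Since $P(M)\le N\eta$, the bound follows. ∎

## F Proof of Theorem 5

*Proof of (a).* Fix $s\in\mathbb R_+^{\mathcal J}$ and $\theta\in(0,1)$. Let $v$ attain $P(s)$, and choose an action $u(j)\ne v(j)$ at every point. Fix a completely mixed strategy $z$ with $\hat z_{j,u(j)}=1-\theta/2$ for all $j$.

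We first force the learner to concentrate on the actions $u(j)$. While some $j$ has $\hat x_{j,u(j)}^t<1-\theta$, choose one such $j$, set $g_j^t=e_{u(j)}-\hat x_{j,u(j)}^t\mathbf 1$, and set all other errors to zero. Each such round increases the regret against $z$ by at least $\frac\theta2\min_jz_{p_j}>0$. These errors are bounded, so continuity and homogeneity give $F(\sigma^t)=O(\sqrt t)$. The guarantee therefore forces this phase to end.

So in some round $T$, the learner has $\hat x_{j,u(j)}^T\ge1-\theta$ at every $j$. Fix the history before this round. For $\zeta>0$, set
$$g_j^T=\zeta s_j\frac{w_j}{\|w_j\|},\qquad w_j=\hat x_{j,u(j)}^T\,e_{v(j)}-\hat x_{j,v(j)}^T\,e_{u(j)}.$$
Then $\langle g_j^T,\hat x_j^T\rangle=0$. Since $\|w_j\|\le1$, we also have $g_{j,v(j)}^T\ge(1-\theta)\zeta s_j$.

As $\zeta\to\infty$, the regret against $v$ is at least $(1-\theta)\zeta P(s)-O(1)$, while $\sigma/\zeta\to s$. Hence $F(s)\ge(1-\theta)P(s)$. Let $\theta\to0$. ∎

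*Proof of (b).* Build a set $E$ from the top down. Include one root that attains $\kappa$. For each included $j$ and each action $a$ with $C_{ja}\ne\emptyset$, include one point of $C_{ja}$ that attains $\kappa_{ja}$. Let $s$ be the indicator of $E$.

Induction gives $\Gamma_j=\kappa_j$ on $E$ and $\Gamma_j=0$ elsewhere, so $\Gamma(s)=\kappa$. The points of $E$ reached by any pure strategy lie on one path, so $W(s)=1$. Theorem 4 gives $\kappa\le K+K'\eta$ for every $\eta>0$. ∎

*Proof of (c).* Apply Lemma 7 at the root with $w=w'=0$, $s=1$ and $\xi=\omega(0)-1/3$. Some action then has regret at least $1/3$. Move to the decision point below that action, and repeat.

After $H$ stages, the regret is at least $H/3$, and $\max_jM_j\le\eta$. The vector $\sigma$ is at most the indicator of one path of $H$ points. By monotonicity and Lemma 5(ii),
$$\Gamma(\sigma)\le\gamma_H\le\sqrt{2\ln(H+1)}.$$
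Thus $H/3\le K\sqrt{2\ln(H+1)}+K'\eta$ for every $\eta>0$, which proves the claim. ∎
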